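# Communication-Computation Efficient Gradient Coding by a Change of Basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Ye and Abbe on the tradeoff between computation load, straggler tolerance and communication cost in gradient coding. To tolerate $s$ stragglers with messages shortened by a factor of $m$, we attach a vector in $\mathbb R^{s+m}$ to each worker and to each of $m$ gradient coordinates, so that any $s+m$ of these vectors form a basis. The workers encode by expanding in one such basis per data subset, and the master decodes by expanding in another. No encoding polynomial or matrix has to be designed. The proof is self-contained and covers any number of workers and data subsets.

## I. Introduction

In distributed gradient descent, a master needs the sum of many partial gradients that are computed by separate workers. It loses time in two ways: by waiting for slow workers, called stragglers, and by receiving long vectors. Tandon et al. [2] showed that replicating the data and coding the messages deals with the first problem. Ye and Abbe [1] showed that the same redundancy can be spent on either problem, and that the exact tradeoff is

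$$
\frac dk\ \ge\ \frac{s+m}{n}. \tag{1}
$$

Here each of $n$ workers holds $d$ of the $k$ data subsets, any $s$ workers may straggle, and each message is $m$ times shorter than a gradient.

The necessity of (1) is a dimension count, and the work lies in achieving it. The proofs known to us let the master recover a polynomial or vector with $n-s$ coefficients. That object must be built so that it contains the sum, and so that each partial gradient cancels at every worker that does not hold it.

This paper avoids that construction. We take $n+m$ vectors in general position in $\mathbb R^{s+m}$, one for each worker and $m$ for the gradient coordinates. A partial gradient is viewed as a combination of the last $m$ vectors, and is rewritten in the basis belonging to its $s+m$ holders. Each worker sends the sum of its coefficients. The $n$ messages and the $m$ coordinates of the desired sum then satisfy one vector equation. The master lacks exactly $s+m$ coefficients of this equation, and their vectors again form a basis, so it can solve for them.

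### A. Related literature

The case $m=1$ is due to [2], and explicit schemes based on MDS codes were given in [3], [4]. For general $m$, Ye and Abbe [1] use recursively defined polynomials and write out the construction for $k=n$. Kadhe et al. [6] combine linear codes with fractional repetition, which requires divisibility conditions. Mathew and Krishnan [7] generalize [1] through nested cyclic codes when $n$ divides $k$.

The simplest earlier proof we know that covers all parameters is that of Jahani-Nezhad and Maddah-Ali [5]. It replaces the recursion by an explicit "universal polynomial" and allows any data assignment.

The closest work in method is that of Wüllner, Hofmeister and Massny [8, Sec. II-C], who treat $m=1$. They fix parity-check matrices of two nested MDS codes and solve, for each data sample, a linear system supported on its holders. For $m=1$, our scheme is an instance of theirs in different coordinates. Earlier, Ramamoorthy, Meng and Girimaji [9] also fixed the decoder first and solved for each data subset separately. They allow any $m$, but use feedback that tells the workers which computations have finished. The underlying principle, that encoding an MDS code is a form of erasure decoding, is classical; see [10, Ch. 11] for MDS codes.

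Our contribution is the achievability argument for all $m$ in Section III-A. It treats the $m$ unknown coordinates of the sum in the same way as the $s$ missing messages, so that one basis property does all the work. The resulting code is not new, since it agrees with that of [5] up to scaling. Appendix B shows this and compares the proofs.

## II. Problem formulation and main results

Write $[n]=\{1,\dots,n\}$. There are $n$ workers $W_1,\dots,W_n$ and $k$ data subsets $D_1,\dots,D_k$. The subset $D_j$ has a partial gradient $g_j=(g_j(1),\dots,g_j(l))$, which may be any vector of $\mathbb R^l$, where $l\ge1$. A worker to which $D_j$ is assigned is a *holder* of $D_j$ and knows $g_j$. The master wants

$$
g=g_1+\dots+g_k .
$$

**Definition 1** ([1]). Let $d,s,m$ be integers with $1\le d\le k$, $0\le s\le n$, $m\ge1$ and $m\mid l$. The triple $(d,s,m)$ is *achievable* if there is a scheme with the following properties.

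1. Every worker holds $d$ data subsets.
2. Worker $W_i$ sends a vector $f_i\in\mathbb R^{l/m}$ that is a fixed linear function of the partial gradients it knows.
3. For every $S\subseteq[n]$ with $|S|=s$, the messages $f_i$, $i\notin S$, determine $g$.

**Theorem 1** (Ye and Abbe [1]). *For all positive integers $k$ and $n$, the triple $(d,s,m)$ is achievable if and only if (1) holds.*

Section III proves achievability, and Appendix A proves the converse. Neither part assumes $k=n$ or any divisibility other than $m\mid l$.

**Example.** Take $n=5$, $k=3$, $(d,s,m)=(2,1,2)$ and $g_j=(a_j,b_j)$. The scheme of Section III sends

$$
\begin{aligned}
f_1&=6a_1+10b_1+\tfrac16a_2+\tfrac12b_2,\\
f_2&=-15a_1-24b_1+3a_3+6b_3,\\
f_3&=10a_1+15b_1-8a_3-15b_3,\\
f_4&=-\tfrac53a_2-4b_2+6a_3+10b_3,\\
f_5&=\tfrac52a_2+\tfrac92b_2 .
\end{aligned}
$$

With $g=(a,b)$, these numbers satisfy

$$
\sum_{i=1}^5 f_i\,(1,i,i^2)=a\,(1,6,36)+b\,(1,7,49).
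$$

Whichever message is missing, this is a nonsingular system in three unknowns. If $W_5$ straggles, it gives $a=-24f_1-15f_2-8f_3-3f_4$ and $b=10f_1+6f_2+3f_3+f_4$.

## III. Coding Scheme

Put $r=s+m$ and assume (1), that is, $kr\le nd$. Since $d\le k$, we have $r\le n$.

Deal $r$ copies of $D_1$, then $r$ copies of $D_2$, and so on, to the workers in cyclic order. This is a standard balanced assignment (see, e.g., [3]). It gives $D_j$ to the $r$ distinct workers indexed by

$$
A_j=\{(j-1)r+1,\dots,jr\}\pmod n,
$$

with residues taken in $[n]$. Each worker receives at most $\lceil kr/n\rceil\le d$ subsets. A worker with fewer than $d$ is given additional subsets, which it ignores.

### A. Proof of achievability part of Theorem 1

It suffices to treat $l=m$, where each message is one number. For general $l$, split the coordinates into $l/m$ groups of size $m$ and apply the scheme to each group.

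For each positive integer $t$, let $v_t=(1,t,\dots,t^{r-1})\in\mathbb R^r$. Then

$$
\text{any } r \text{ of the vectors } v_1,v_2,\dots \text{ form a basis of } \mathbb R^r. \tag{2}
$$

Indeed, a vector orthogonal to $r$ of them lists the coefficients of a polynomial of degree less than $r$ with $r$ roots, so it is zero.

*Encoding.* For each $j$, by (2) there are unique numbers $x_{ij}$, $i\in A_j$, depending linearly on $g_j$, such that

$$
\sum_{i\in A_j}x_{ij}\,v_i=\sum_{u=1}^m g_j(u)\,v_{n+u}. \tag{3}
$$

Worker $W_i$ sends $f_i=\sum_{j:\,i\in A_j}x_{ij}$, which is a linear function of the partial gradients it knows.

*Decoding.* Let $S$ be the set of $s$ stragglers. Sum (3) over $j$ and move the stragglers' terms to the right:

$$
\sum_{i\in[n]\setminus S}f_i\,v_i=\sum_{u=1}^m g(u)\,v_{n+u}-\sum_{i\in S}f_i\,v_i . \tag{4}
$$

The master knows the left side. The $m+s=r$ vectors on the right form a basis by (2), so their coefficients are determined. These include $g(1),\dots,g(m)$. $\blacksquare$

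The rest of this section concerns implementation and is not needed for Theorem 1.

### B. Explicit form of the coding scheme

For a set $B$ of $r$ positive integers and $a\in B$, let

$$
L_{B,a}(t)=\prod_{b\in B\setminus\{a\}}\frac{t-b}{a-b}.
$$

Lagrange's formula, applied to $1,t,\dots,t^{r-1}$, gives $v_t=\sum_{a\in B}L_{B,a}(t)\,v_a$. Taking $B=S\cup\{n+1,\dots,n+m\}$ for the decoder, we can therefore solve (3) and (4) in closed form:

$$
f_i=\sum_{j:\,i\in A_j}\ \sum_{u=1}^m L_{A_j,i}(n+u)\,g_j(u),
\qquad
g(u)=\sum_{i\in[n]\setminus S}L_{B,n+u}(i)\,f_i . \tag{5}
$$

Every coefficient is a product of $s+m-1$ ratios, however large $n$ is.

### C. Choice of the vectors and size of the coefficients

Ye and Abbe report that their polynomial scheme loses accuracy quickly beyond about twenty workers. The scheme of [6] limits the dependence on $n$ by using a short code, under divisibility conditions. For arbitrary parameters, the coefficients can be bounded independently of $n$ by letting workers share vectors.

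**Proposition 1.** *If (1) holds, then $(d,s,m)$ is achieved by a scheme whose encoding and decoding coefficients all have absolute value less than $17^{s+m}$.*

*Proof.* Let $q=\lfloor n/r\rfloor\ge1$. For $t\le qr$, let $\theta_t\in[r]$ be the residue of $t$ modulo $r$. For $qr<t\le n+m$, let $\theta_t=r+t-qr$. All these labels lie in $[3r]$, and each label larger than $r$ is used at most once. Replace $v_t$ by $v_{\theta_t}$ in (3) and (4).

The set $A_j\cap[qr]$ is a cyclic interval of length at most $r$ modulo $qr$. Hence the $r$ labels on $A_j$ are distinct, and (3) still has a unique solution.

The right side of (4) now involves the $m$ distinct labels $\theta_{n+u}$ and at most $s$ other labels. Extend them to an $r$-element set $B\subseteq[3r]$. Then $g(u)$ is the coefficient of $v_{\theta_{n+u}}$ when the left side is expanded in the basis indexed by $B$.

As in (5), every coefficient has the form $L_{B',a}(t)$, now with $B'\subseteq[3r]$ and $t\in[3r]$. If $h$ elements of $B'$ are smaller than $a$, then

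$$
|L_{B',a}(t)|\le\frac{(3r)^{r-1}}{h!\,(r-1-h)!}\le\frac{(6r)^{r-1}}{(r-1)!}\le 6^{r-1}e^r<17^r. \qquad\blacksquare
$$

The bound is exponential in $s+m$, so it is of interest when the replication is small and the number of workers is large.

## Appendix A. Converse proof of Theorem 1

We use the dimension count of [1], shortened by setting all but one of the partial gradients to zero.

Consider any scheme satisfying Definition 1. Fix $j$, and let $D_j$ have $a$ holders. Choose a set of $s$ stragglers containing $\min(a,s)$ of these holders, and set $g_{j'}=0$ for all $j'\ne j$. Then $g=g_j$, and by linearity every worker that does not hold $D_j$ sends zero.

The linear map from $g_j\in\mathbb R^l$ to the messages of the remaining holders must therefore be injective. Thus

$$
\max(a-s,0)\cdot\frac lm\ \ge\ l,
$$

which gives $a\ge s+m$. This holds for every $j$, so counting the pairs (data subset, holder) yields $nd\ge k(s+m)$. $\blacksquare$

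## Appendix B. Differences between our proof and the proofs in [1], [5] and [8]

**The proof in [1].** Ye and Abbe define $mn$ polynomials by a recursion. They track their roots and degrees, and show by induction that their top coefficients form identity blocks. The master then inverts a Vandermonde matrix of order $n-s$. A second construction in [1, Sec. IV] replaces the recursion by inverses of submatrices of order $n-d$, which needs an additional rank condition.

**The proof in [5].** In our notation, and with no adversarial workers, Jahani-Nezhad and Maddah-Ali choose distinct points $\alpha_1,\dots,\alpha_n,\beta_1,\dots,\beta_m$ and introduce

$$
F(x)=\sum_{u=1}^m\sum_{j=1}^k g_j(u)
\prod_{i\in[n]\setminus A_j}\frac{x-\alpha_i}{\beta_u-\alpha_i}
\prod_{u'\in[m]\setminus\{u\}}\frac{x-\beta_{u'}}{\beta_u-\beta_{u'}} . \tag{6}
$$

Their argument then has four steps.

1. The value $F(\alpha_i)$ involves only partial gradients known to $W_i$.
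2. $F(\beta_u)=g(u)$ for every $u$.
3. $\deg F\le n-s-1$.
4. A polynomial of this degree is determined by $n-s$ of its values.

Step 4 is the invertibility of a Vandermonde matrix, which is the same fact as (2). Section III-A keeps this fact and does without formula (6) and the verifications in steps 1–3:

- Nothing has to cancel at a non-holder, because non-holders do not occur in (3).
- The sum $g$ appears simply by adding the equations (3).
- There is no degree to bound, because the master recovers no auxiliary polynomial.

The two routes lead to the same code up to scaling. Take $\alpha_i=i$ and $\beta_u=n+u$, and put $w_a=\prod_{t\in[n+m]\setminus\{a\}}(a-t)$. For $i\in A_j$, the coefficient of $g_j(u)$ in $F(i)$, divided by its coefficient in our $f_i$, equals

$$
\prod_{t\in[n+m]\setminus\{i,\,n+u\}}\frac{i-t}{n+u-t}=-\frac{w_i}{w_{n+u}} .
$$

So the schemes differ only by rescaling the messages and the gradient coordinates. In coding terms, (6) generates a Reed–Solomon codeword, while (4) is the parity-check equation of its rescaled version.

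**The construction in [8].** For $m=1$, Wüllner, Hofmeister and Massny take an $r\times n$ matrix with two properties: any $r$ columns are independent, and any $r-1$ columns remain independent when the last row is deleted. They deduce that the message vectors form a code of minimum distance $r$, so erasures can be corrected before a reconstruction vector is applied.

Their two properties together say that the $n$ columns and the last unit vector are in general position. That unit vector plays the role of our $v_{n+1}$. Putting it on the same footing as the workers' vectors merges the two rank conditions into (2) and the two decoding stages into (4). Using $m$ such vectors gives the whole tradeoff.

**The remaining ingredient.** No proof of Theorem 1 can avoid establishing that vectors in general position exist. For $k=d=1$, $l=m$ and $s=n-m$, the theorem says exactly that there are $n$ linear forms on $\mathbb R^m$ any $m$ of which form a basis. Section III-A proves this special case in (2) and derives the general case from it in the two equations (3) and (4).

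## References

[1] M. Ye and E. Abbe, "Communication-computation efficient gradient coding," in *Proc. ICML*, 2018. arXiv:1802.03475.

[2] R. Tandon, Q. Lei, A. G. Dimakis, and N. Karampatziakis, "Gradient coding: Avoiding stragglers in distributed learning," in *Proc. ICML*, 2017.

[3] W. Halbawi, N. Azizan, F. Salehi, and B. Hassibi, "Improving distributed gradient descent using Reed–Solomon codes," in *Proc. IEEE ISIT*, 2018. arXiv:1706.05436.

[4] N. Raviv, I. Tamo, R. Tandon, and A. G. Dimakis, "Gradient coding from cyclic MDS codes and expander graphs," *IEEE Trans. Inf. Theory*, vol. 66, no. 12, 2020. arXiv:1707.03858.

[5] T. Jahani-Nezhad and M. A. Maddah-Ali, "Optimal communication-computation trade-off in heterogeneous gradient coding," *IEEE J. Sel. Areas Inf. Theory*, 2021. arXiv:2103.01589.

[6] S. Kadhe, O. O. Koyluoglu, and K. Ramchandran, "Communication-efficient gradient coding for straggler mitigation in distributed learning," in *Proc. IEEE ISIT*, 2020.

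[7] A. Mathew and M. N. Krishnan, "Deterministic distributed linearly separable computation via nested cyclic codes," arXiv:2610.18184.

[8] A. Wüllner, C. Hofmeister, and L. Massny, "A unifying perspective on Byzantine-resilient gradient coding," arXiv:2612.48108.

[9] A. Ramamoorthy, R. Meng, and V. S. Girimaji, "Leveraging partial stragglers within gradient coding," in *Proc. NeurIPS*, 2024. arXiv:2405.19509.

[10] F. J. MacWilliams and N. J. A. Sloane, *The Theory of Error-Correcting Codes*. North-Holland, 1977.
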